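\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algo}{\textsc{Sketch-VC}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\allowdisplaybreaks

\begin{document}

\title{Optimal Distributed Voltage Control on Linearized Radial Networks in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a distributed controller can reach the optimal reactive power injection under hard voltage and capacity limits. For the linearized branch flow model on any radial network, with a strongly convex cost and strictly feasible limits, we give a deterministic controller that (i) always respects the capacity limits, (ii) meets the voltage limits exactly after finitely many rounds, and (iii) is then within any prescribed distance of the optimum. The number of rounds is polylogarithmic in the network size, the accuracy and the conditioning of the data. In a round, each bus performs a constant number of real operations and talks to a constant number of fixed partners, which need not be its physical neighbors. The result follows from an algorithm for convex programs on trees with two variables per edge. We also prove that a restriction on this number is necessary: with seven variables per edge and general convex costs given by evaluation, no deterministic polylogarithmic algorithm exists.
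\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\underline v_i,\bar v_i,\underline q_i,\bar q_i$}]
\item[$n,\ x_i$] Number of buses or sites; reactance of the line that feeds bus $i$.
\item[$v_i,\ q_i,\ Q_i$] Squared voltage magnitude; controlled injection; total controlled injection at and below bus $i$.
\item[$\underline v_i,\bar v_i,\underline q_i,\bar q_i$] Voltage and capacity limits.
\item[$N,\ L$] Common bound on size, data and inverse accuracy; $L=\log_2N$.
\item[$d,\ \B$] Number of variables per edge; Euclidean unit ball of $\R^d$.
\item[$F_i,\ G_i$] Primal and dual function of site $i$.
\end{IEEEdescription}

\section{Introduction}
Inverters in a distribution feeder can regulate voltage by supplying reactive power. Their capacity is limited and their output has a cost, so the right setpoints solve an optimization problem that couples all buses. Solar generation changes this problem quickly, and a controller is useful only if it finds the solution before the loading has moved on.

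Qu and Li \cite{QuLi} gave a distributed feedback controller that respects the capacity limits at all times and, on the linearized model, converges to the cheapest injection that meets the voltage limits. Earlier designs had relaxed one of the two kinds of limits \cite{ZhuLiu,Bolognani}. Later work allows delays and active power control \cite{Magnusson}. The guarantees in \cite{QuLi,Magnusson} are asymptotic, and the admissible step sizes shrink with the size and conditioning of the network. Methods based on ADMM \cite{Sulc,PengLow} also slow down on long feeders, as the experiments in \cite{PengLow} show.

One may ask whether this slowdown belongs to the problem or to the methods. Without limits and with quadratic costs, the problem is a linear system on a tree, which is solvable in logarithmic parallel time \cite{Nielsen,SousaPinto}. The limits are the difficulty. Interior point methods handle them with about $\sqrt n$ successive linear systems, even in the algorithms that need only nearly linear total time \cite{DLY,GuSong}. Dynamic programming meets a different obstacle, explained in \cite[Sec.~1.2.1]{DLY}: the value function of a subtree has no short description, and recomputing it on demand multiplies the cost at every level.

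\textit{Our Contribution:} We show that on the linearized model the limits cost only a polylogarithmic factor.
\begin{itemize}
\item The problem of \cite{QuLi} is solved on every radial network in polylogarithmically many rounds, on a communication graph of bounded degree and with constant work per bus per round (Theorem~\ref{thm:main}). The strong convexity modulus and the feasibility margin enter only through their logarithms.
\item The same bound holds for every Lipschitz convex program on a tree of degree at most four with two variables per edge (Theorem~\ref{thm:tree}). The total work is nearly linear. The key step is a short description of two-dimensional value functions whose errors do not add up across branches.
\item With seven variables per edge, every deterministic algorithm that accesses the costs by evaluation needs $2^{\Omega((\log n)^{1/4})}$ rounds (Theorem~\ref{thm:lower}). On paths, any fixed number of variables is tractable (Lemma~\ref{lem:path}), so the obstruction comes from branching.
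\end{itemize}
These are complexity results. The exponent of the logarithm is large, and we make no claim of practical speed on feeders of present size.

We close with other related work. Sums of low-dimensional convex functions can be minimized with nearly linearly many queries in total \cite{DJLPY}, but that method is sequential. Parallel algorithms for linear programs of bounded treedepth \cite{Cslovjecsek} do not cover long feeders. The classical lower bounds for parallel convex optimization \cite{Nemirovski,Bubeck} use functions of high dimension. Among standard tools, we use heavy paths \cite{SleatorTarjan}, parallel composition of value functions \cite{Sarkka}, geometric grids for multiplicative approximation \cite{PY,Halman}, barycentric spanners \cite{AK}, and iterative refinement \cite{Adil}.

\section{Preliminaries: Power Flow Model and Problem Formulation}
\subsection{Linearized branch flow model}
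The network is a tree on the buses $0,1,\dots,n$, rooted at the substation $0$, whose voltage is fixed. In the simplified DistFlow model \cite{BaranWu},
\[
\mathbf v(\mathbf q)=X\mathbf q+\mathbf v^{par},
\]
where $X_{ij}$ is twice the total reactance of the lines shared by the paths from $0$ to $i$ and to $j$. The vector $\mathbf v^{par}$ represents the loading. It is constant and unknown. If $p(i)$ is the parent of $i$, then, with $(X\mathbf q)_0=0$,
\begin{equation}\label{eq:flow}
(X\mathbf q)_i-(X\mathbf q)_{p(i)}=2x_iQ_i,\qquad \mathbf q^TX\mathbf q=2\sum_ix_iQ_i^2 .
\end{equation}

\subsection{Problem formulation}
As in \cite{QuLi}, the target is the solution $\mathbf q^*$ of
\begin{equation}\label{eq:opt}
\min_{\mathbf q}\ f(\mathbf q)=\sum_{i=1}^nf_i(q_i)+\frac w2\mathbf q^TX\mathbf q
\quad\text{s.t.}\quad \underline v_i\le v_i(\mathbf q)\le\bar v_i,\quad \underline q_i\le q_i\le\bar q_i ,
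\end{equation}
where $w\ge0$ weights a loss term. We collect all numerical parameters in one number.

\begin{assumption}\label{ass}
The buses know a number $N\ge4$ with the following properties. (i) The quantities $n$, $w$, $x_i$ and all limits are at most $N$ in absolute value. (ii) Each $f_i$ is convex and $N$-Lipschitz on $[\underline q_i,\bar q_i]$, and $f$ is $(1/N)$-strongly convex on the capacity box. (iii) Some $\mathbf q^\circ$ in that box meets every voltage limit with margin $1/N$.
\end{assumption}

A controller \emph{settles in $T$ rounds} if it meets four requirements from every initial injection in the capacity box.

\noindent\textbf{Requirement 1: Information.} Bus $i$ knows $N$, $w$, $x_i$, its own cost and limits, and its place in a communication graph that is fixed in advance from the topology. In one round it may measure $v_i$, evaluate $f_i$ once, perform $O(1)$ real operations ($+,-,\times,\div,\sqrt{\ }$, comparison), and exchange one number with each partner.

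\noindent\textbf{Requirement 2: Voltage constraint.} For $t\ge T$, $\underline v_i\le v_i(t)\le\bar v_i$.

\noindent\textbf{Requirement 3: Capacity constraint.} For all $t$, $\underline q_i\le q_i(t)\le\bar q_i$.

\noindent\textbf{Requirement 4: Optimality.} For $t\ge T$, $\|\mathbf q(t)-\mathbf q^*\|\le1/N$.

Higher accuracy is obtained by increasing $N$.

\section{Distributed Voltage Controller}\label{sec:controller}
We first describe the communication graph. A bus with more than two children is replaced by a string of copies joined by lines of zero reactance. The added copies have no capacity, cost or voltage limit, and each is run by the child attached to it. This gives a binary tree, whose vertices we call \emph{sites}.

The edge from a site to a child with the largest subtree is \emph{heavy}, and its other child edges are \emph{light}. The heavy edges partition the sites into \emph{heavy paths}. In a tree with $n$ sites, at most $\log_2n$ light edges lie between the root and any site. We halve each heavy path recursively and call the resulting intervals \emph{blocks}. A single site manages itself, and a longer block is managed by the last site of its first half. The communication graph consists of the tree edges and of links from the manager of each block to the managers of its halves. Its degree is bounded.

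Our controller, \algo, repeats the following cycle.

\smallskip
\noindent\textbf{Step 1 (Measuring):} Each bus records its voltage $v_i^{old}$. The sums $Q_i^{old}$ of the present injections are accumulated along the heavy paths, in $O(L^2)$ rounds.

\noindent\textbf{Step 2 (Calculating and Communicating):} The line that feeds site $i$ carries two variables $z_i=(u_i,Q_i)$, where $u_i$ is the planned change of voltage at its upper end. Put
\[
\tilde u_i=u_i+2x_i(Q_i-Q_i^{old}),\qquad \tilde u_0=0,\qquad \tilde q_i=Q_i-\sum_{k:\,p(k)=i}Q_k .
\]
Let $\sigma=N^{-a}$ for a large absolute constant $a$, and extend $f_i$ convexly outside its interval with slopes $\pm N$. Site $i$ forms
\begin{align}
F_i={}&f_i(\tilde q_i)+wx_iQ_i^2+\sigma^{-2}\Big[\dist\big(\tilde q_i,[\underline q_i,\bar q_i]\big)\notag\\
&+\dist\big(v_i^{old}+\tilde u_i,[\underline v_i+\sigma,\bar v_i-\sigma]\big)+\sum_{k:\,p(k)=i}|u_k-\tilde u_i|\Big].\label{eq:site}
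\end{align}
The substation keeps only the last sum. The sites minimize $\sum_iF_i$ over $\|z_i\|\le N^6$ to accuracy $\sigma$ by the algorithm of Section~\ref{sec:rationale}. The injection is held fixed meanwhile.

\noindent\textbf{Step 3 (Injecting Reactive Power):} Bus $i$ injects the projection of $\tilde q_i$ onto $[\underline q_i,\bar q_i]$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, on the linearized model of any radial network and under Assumption~\ref{ass}, \algo\ settles in $(\log_2 N)^C$ rounds on a communication graph of bounded degree.

If the network has bounded degree and depth $D$, and only physical neighbors may communicate, it settles in $O(D(\log_2 N)^C)$ rounds. Each line then carries $O((\log_2 N)^C)$ numbers per cycle.
\end{theorem}

Table~\ref{tab} compares this with earlier guarantees.

\begin{table}[h]
\centering
\caption{Guarantees with both kinds of limits. $\tilde O$ hides powers of $\log N$.}\label{tab}
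\begin{tabular}{l|lll}
Method & Communication & Sequential steps & Total work\\ \hline
Primal-dual \cite{QuLi}, dual ascent \cite{Magnusson} & Physical neighbors & Asymptotic & Asymptotic\\
Interior point, parallel linear algebra \cite{Nielsen,SousaPinto} & Parallel machine & $\tilde O(\sqrt n)$ & $\tilde O(n^{3/2})$\\
Robust interior point \cite{DLY} & Centralized & $\tilde O(\sqrt n)$ iterations & $\tilde O(n)$\\
\algo & Bounded degree & $\tilde O(1)$ & $\tilde O(n)$
\end{tabular}
\end{table}

\begin{remark}
Suppose that $\mathbf v^{par}$ drifts by at most $\nu$ per round in each coordinate and that Assumption~\ref{ass} holds at each measurement. Let $T$ be the length of a cycle. After the first cycle, the injection in force rests on a measurement at most $2T$ rounds old. No voltage then leaves its range by more than $2T\nu$.
\end{remark}

\section{Rationale Behind Controller Design}\label{sec:rationale}
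\subsection{Voltage control as a tree program}
A \emph{tree program of dimension $d$} has $n$ sites, arranged in a rooted tree of degree at most four, and a variable $z_e\in\B\subset\R^d$ on each edge. Site $i$ has a convex function $F_i$ of the variables on its edges, which is $1$-Lipschitz in each of them. The goal is to minimize $F=\sum_iF_i$. Rounds and the communication graph are defined as above.

We call a function \emph{cheap} if its site can evaluate it to accuracy $2^{-m}$ in $(mL)^{O(1)}$ rounds. Minimizing a cheap convex $N^{O(1)}$-Lipschitz function over a fixed number of variables in balls gives a cheap function, and approximate minimizers are found in the same time. Nested ternary search or the ellipsoid method \cite{GLS} does this. We nest such operations only to a fixed depth. Function values are computed so accurately that their total error over all sites is negligible against the tolerance in use.

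\begin{theorem}\label{thm:tree}
A tree program of dimension two with $n\le N$ sites and cheap site functions can be solved deterministically to additive accuracy $1/N$ in $L^{O(1)}$ rounds.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After rescaling, Step 2 is a tree program of dimension two to be solved to accuracy $N^{-O(a)}$. A cycle therefore takes $L^{O(1)}$ rounds.

In the rest of the proof, the exponents in $N^{O(1)}$ do not depend on $a$. The point $(1-N\sigma)\mathbf q^*+N\sigma\mathbf q^\circ$ meets the voltage limits with margin $\sigma$. By \eqref{eq:flow}, $\min F\le f(\mathbf q^*)+N^{O(1)}\sigma$. The terms outside the brackets in \eqref{eq:site} vary by at most $N^{O(1)}$ over the domain. Hence the brackets sum to at most $N^{O(1)}\sigma^2$ at the computed point.

It follows from \eqref{eq:flow} that the flows and voltages produced by the injected $\mathbf q$ differ from the planned ones by at most $N^{O(1)}\sigma^2$. For large $a$ the margin $\sigma$ absorbs these errors. So $\mathbf q$ is feasible for \eqref{eq:opt} and $f(\mathbf q)\le f(\mathbf q^*)+N^{O(1)}\sigma$. Strong convexity gives $\|\mathbf q-\mathbf q^*\|\le1/N$. This holds in every cycle.

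For the second statement, let each bus run its own copies and route every link along the feeder. A link has length $O(D)$, and each line is used by $O(\log n)$ links.
\end{proof}

\subsection{Algorithm Analysis}
The proof of Theorem~\ref{thm:tree} has three ingredients. The first solves a single heavy path.

\begin{lemma}\label{lem:path}
Fix $d$. A tree program of dimension $d$ on a path with $n\le N$ sites and cheap site functions can be solved deterministically to accuracy $1/N$ in $L^{O(1)}$ rounds. The exponent depends on $d$.
\end{lemma}

Calling Lemma~\ref{lem:path} recursively on the side branches would cost $L^{O(\log n)}$ rounds. Replacing each branch by a table with additive error fails too, since the errors of up to $n$ branches add up. We use instead an approximation that is accurate after the argument has been pulled slightly toward the current iterate. One such contraction of the whole solution serves all branches at once.

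\begin{lemma}\label{lem:sketch}
Let $W:\R^2\to[0,\infty)$ be convex and $2$-Lipschitz with $W(0)\le N^{O(1)}$. Let $\delta\in[L^{-O(1)},1/10]$, $\lambda=1-\delta$ and $\epsilon\in[N^{-O(1)},1]$. From $L^{O(1)}$ evaluations of $W$ to accuracy $N^{-O(1)}$ one can build a cheap, convex, $2$-Lipschitz function $S\ge W$, described by $L^{O(1)}$ numbers, such that
\[
S(\lambda y)\le(1+\delta)\big[\lambda W(y)+(1-\lambda)W(0)\big]+10\epsilon\qquad\text{for all }y\in[-2,2]^2 .
\]
\end{lemma}

This is the only place where $d=2$ is used. A multiplicative error is useful only if the functions are nonnegative and their sum is small. We arrange this by duality. For prices $p_e\in\B$ define
\[
G_i(p)=\max_{z}\Big[\sum_{e\ni i}\pm\ip{p_e}{z_e}-F_i(z)\Big],\qquad
\gap_i(z,p)=F_i(z)+G_i(p)-\sum_{e\ni i}\pm\ip{p_e}{z_e}\ge0 .
\]
The maximum is over $z_e\in\B$. The sign is $+$ at the upper end of $e$ and $-$ at its lower end. The $G_i$ form another tree program with objective $G=\sum_iG_i$, and $\sum_i\gap_i=F(z)+G(p)$.

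We often extend a convex function that is $c$-Lipschitz in each argument from the balls to all of space, by infimal convolution with $c\|\cdot\|$ in each argument. This preserves convexity, the Lipschitz constant and nonnegativity. Projecting the arguments onto $\B$ does not increase the extension. The extension of $F_i$ has subgradients in the balls, so the dual of the dual program is the original one. The optimality conditions for the extended functions give a pair with all gaps zero, so $\min F+\min G=0$.

\begin{lemma}\label{lem:improve}
Let $d=2$ and $\epsilon\in[N^{-O(1)},1]$. Given $(z^0,p)$ with $F(z^0)+G(p)=\Gamma$, one can find $z$ with $F(z)\le\min F+\Gamma/8+O(n\epsilon)$ in $L^{O(1)}$ rounds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Start from $z=p=0$, where $\Gamma\le4n$. Apply Lemma~\ref{lem:improve} to the program and to its dual. The new pair has total gap at most $\Gamma/4+O(n\epsilon)$. Repeat $O(L)$ times, with $\epsilon$ a small multiple of $N^{-2}$.
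\end{proof}

The three lemmas are proved in the appendix.

\section{Case Study: Seven Variables per Edge}
Richer network models place more variables on a line. Since Lemma~\ref{lem:path} holds in every fixed dimension, one might expect the same of Theorem~\ref{thm:tree}. This is false.

\begin{theorem}\label{thm:lower}
There are $c>0$ and trees with arbitrarily many sites $n$ for which the following holds with $R=2^{c(\log n)^{1/4}}$. No deterministic algorithm that accesses the site functions by evaluation solves all tree programs of dimension seven on the tree to accuracy $1/n$ in fewer than $R$ rounds. This remains true if computation and communication are free and every site function may be evaluated exactly at $R$ points per round.
\end{theorem}

In the hard instances, each leaf hides a bit that can be read only with the right key, and keys are assembled from bits found earlier. A convex solver could try to avoid the search by mixing several keys. We prevent this by sending each bit of a key through an AND--OR tree. Certificates for opposite values of such a tree share only one leaf (see \cite{SaksWigderson}), so a wrong bit has almost no weight where the right bit goes. The proof is in Appendix~\ref{app:lower}.

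Theorem~\ref{thm:lower} concerns general convex site functions. It is not a lower bound for any particular multiphase power flow model, nor for randomized algorithms.

\section{Conclusion}
On the linearized model, optimal reactive power control with hard limits needs only polylogarithmic time, work and communication per bus on a communication graph of bounded degree. The proof uses the fact that a line carries two variables, and the analogous statement for general tree programs fails with seven. Dimensions three to six remain open, as does the power of randomization. Dimension three would cover joint active and reactive control and the conic relaxation of the nonlinear branch flow model.

\appendix
\subsection{Proof of Lemma~\ref{lem:sketch}}
Let $\psi=W+\epsilon$ and $\delta'=\delta/10$. At each sample point $y_k$ we compute a number $\omega_k\in[\psi(y_k),(1+\delta')\psi(y_k)]$. Define
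\[
S(y)=\min_{\alpha}\Big[\sum_k\alpha_k\omega_k+2\Big\|y-\sum_k\alpha_ky_k\Big\|\Big]
=\max_{\|r\|\le2}\min_k\big[\omega_k+\ip r{y-y_k}\big],
\]
where $\alpha$ ranges over probability vectors. Then $S$ is convex and $2$-Lipschitz, $S\ge W$, and $S(y_k)\le\omega_k$. The second formula shows that $S$ is cheap if there are $L^{O(1)}$ samples.

We sample on the vertical segments of $[-2,2]^2$ with abscissa $0$ or $\pm2\lambda^k$, where $k\ge0$ and $2\lambda^k\ge\lambda\epsilon$. There are $O(L/\delta)$ segments. On each we bisect recursively, sampling the ends and the midpoint of every interval. We stop at an interval when both end values $\omega$ are at most $(1+\delta')^2$ times the midpoint value.

If an interval is split, then $\psi$ at one end exceeds $(1+\delta')\psi(\text{mid})$. Its length therefore exceeds $\delta'\epsilon$, so the recursion has depth $O(L)$. Also, $\log\psi$ is unimodal on the segment and has total variation $O(L)$. Hence $O(L/\delta)$ intervals are split at each depth.

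On a final interval, both $S$ and $\psi$ are at most $(1+\delta')^3\psi(\text{mid})$. Convexity then gives $\psi\ge(2-(1+\delta')^3)\psi(\text{mid})$ there. Thus $S\le(1+\delta)\psi$ on all the segments.

Let $y\in[-2,2]^2$ have $|y_1|\ge\epsilon$ or $y_1=0$. There is $s\in[\lambda,1]$ for which $sy$ lies on a segment. The origin also lies on one. By convexity of $S$ and then of $\psi$,
\[
S(\lambda y)\le\tfrac\lambda sS(sy)+(1-\tfrac\lambda s)S(0)\le(1+\delta)\big[\lambda\psi(y)+(1-\lambda)\psi(0)\big].
\]
If $0<|y_1|<\epsilon$, apply this to $(0,y_2)$ and use the Lipschitz bounds. \qed

\subsection{Proof of Lemma~\ref{lem:improve}}
Let $h_i=\gap_i(\cdot,p)$, extended with Lipschitz constant $2$. Then $h_i\ge0$, and $H=\sum_ih_i$ equals $F+G(p)$ on the balls. Let $z^*$ be optimal, so that $0\le H(z^*)\le H(z^0)=\Gamma$.

The \emph{height} of a heavy path is one more than the largest height of a path hanging from it, or $1$ if there is none. Heights are at most $L+1$. Put $\delta=1/(100(L+1))$.

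\emph{Upward pass.} We treat the paths in order of height, with equal heights in parallel. Let $e$ be the light edge above a path. Define $W_e(y)$ as the minimum, given $z_e=y$, of the sum of the $h_i$ on the path and of $S_{e'}(z_{e'})$ over the light edges $e'$ hanging from it. The function $W_e$ is convex, nonnegative and $2$-Lipschitz. Each site can minimize over its hanging edges by itself, so Lemma~\ref{lem:path} evaluates $W_e$. We let $S_e$ be the function given by Lemma~\ref{lem:sketch}, with the origin placed at $z_e^0$.

\emph{Downward pass.} We solve the root path to accuracy $\epsilon$, then each path hanging from it with its top variable fixed, and so on. Since $S_e\ge W_e$, the resulting $H(z)$ exceeds the optimal value of the root path problem by at most $n\epsilon$.

It remains to bound that value. Put $z^s=z^0+s(z^*-z^0)$. Let $n_e$ be the number of sites below $e$, and let $H_e(s)$ be the sum of $sh_i(z^*)+(1-s)h_i(z^0)$ over those sites. We claim that if the path below $e$ has height $k$, then
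\[
S_e(z^s_e)\le(1+\delta)^k\big(H_e(s)+10n_e\epsilon\big)\qquad\text{for }0\le s\le\lambda^k .
\]
For $s\le\lambda^{k-1}$, use $z^s$ in the definition of $W_e$. Convexity and induction give
\[
W_e(z_e^s)\le(1+\delta)^{k-1}\big(H_e(s)+10(n_e-1)\epsilon\big).
\]
Apply Lemma~\ref{lem:sketch} to $z_e^s$ and note that $\lambda H_e(s)+(1-\lambda)H_e(0)=H_e(\lambda s)$. This proves the claim at $\lambda s$.

Taking $s=\lambda^{L+1}$ on the root path bounds its value by
\[
(1+\delta)^{L+1}\big(H(z^*)+\Gamma/100+10n\epsilon\big)\le H(z^*)+\Gamma/8+O(n\epsilon). \qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:path}}
We use induction on $d$. For $d=0$ there is nothing to choose. Let $d\ge1$ and assume the lemma for $d-1$ here and in the next two subsections.

Write the program as $\sum_{j=1}^nF_j(z_{j-1},z_j)$, with free end variables $z_0,z_n$. Let $U^-_e(y)$ and $U_e^+(y)$ be the minimal costs of the sites $j\le e$ and $j>e$, given $z_e=y$. Let $\delta>0$ be a small constant depending on $d$. Put $\eta=\delta/(C_0L)$ for a large absolute constant $C_0$, and let $\mathcal G\ni0$ be an $\eta$-net of $\B$ of size $L^{O(1)}$. The following low-accuracy statement is proved in Appendix~\ref{app:tables}.

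\begin{lemma}\label{lem:tables}
In $L^{O(1)}$ rounds every edge $e$ can obtain tables $\tilde U_e^\pm$ on $\mathcal G$ such that $\tilde U^\pm_e-U^\pm_e$ is constant up to an error $O(\delta)$. The constant in $O(\delta)$ is absolute.
\end{lemma}

We use it to shrink, at all edges simultaneously, a region that contains the optimal variable and price.

\emph{Regularization.} Extend $F_j$ and add $\frac\mu2(\|z_{j-1}\|^2+\|z_j\|^2)$ with $\mu=1/(2nN)$. Call the result $F_j^\mu$. The minimizer $z^*$ of $\sum_jF_j^\mu$ lies in the balls and is $1/(2N)$-optimal for $F$. There are prices with $\|p_e^*\|\le2$, $p_0^*=p_n^*=0$, and $(-p^*_{j-1},p_j^*)\in\partial F_j^\mu(z^*_{j-1},z^*_j)$.

\emph{Invariant.} We maintain a number $T>0$, vectors $c_e,r_e$ and invertible matrices $M_e$ such that
\[
z_e^*=c_e+M_eu_e^*,\qquad p_e^*=r_e+TM_e^{-\top}\nu_e^*,\qquad u_e^*,\nu_e^*\in\B .
\]
Initially $T=2$, $c_e=r_e=0$ and $M_e=I$. The two end edges are never updated, so $\nu_0^*=\nu_n^*=0$. Define
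\begin{align*}
\hat F_j(a,b)&=T^{-1}\big[F^\mu_j(c_{j-1}+M_{j-1}a,\,c_j+M_jb)+\ip{r_{j-1}}{M_{j-1}a}-\ip{r_j}{M_jb}\big],\\
F_j'(a,b)&=\min_{a',b'\in\B}\big[\hat F_j(a',b')+\|a-a'\|+\|b-b'\|\big].
\end{align*}
The vector $(-\nu^*_{j-1},\nu_j^*)$ is a subgradient of $\hat F_j$ at $(u^*_{j-1},u_j^*)$. Its parts have norm at most $1$, so it is also a subgradient of $F_j'$ there. We apply Lemma~\ref{lem:tables} to the program $F'$. Summing the subgradient inequalities shows that $u_e^*$ minimizes both $U_e^--\ip{\nu^*_e}\cdot$ and $U_e^++\ip{\nu_e^*}\cdot$ on $\B$.

\emph{Halving $T$.} Fix an interior edge and drop its index. For $u,\nu\in\mathcal G$ put
\[
\Gamma^\pm(u,\nu)=\tilde U^\pm(u)\pm\ip\nu u-\min_{u'\in\mathcal G}\big[\tilde U^\pm(u')\pm\ip\nu{u'}\big]\ge0,\qquad \Gamma=\Gamma^-+\Gamma^+ .
\]
For a suitable absolute constant $C_1$, the set $\mathcal S=\{\Gamma\le C_1\delta\}$ contains the net pair $(\bar u,\bar\nu)$ nearest to $(u^*,\nu^*)$. Let $\mathcal U,\mathcal V$ be the two projections of $\mathcal S$.

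The inner products cancel in $\Gamma$, so it is a function of $u$ plus a function of $\nu$. Together with $\Gamma\ge0$, this gives $\Gamma\le2C_1\delta$ on $\mathcal U\times\mathcal V$. The alternating sum of $\Gamma^-$ over four corners then yields
\begin{equation}\label{eq:pair}
|\ip{u-u'}{\nu-\nu'}|\le4C_1\delta\qquad(u,u'\in\mathcal U,\ \nu,\nu'\in\mathcal V).
\end{equation}

Fix $(u^0,\nu^0)\in\mathcal S$. Consider the vectors $u-u^0$ for $u\in\mathcal U$, and the coordinate vectors scaled by $\eta$. Choose $d$ of them as the columns of a matrix $Z$ with maximal $|\det Z|$. By Cramer's rule, $Z^{-1}$ maps each of the vectors into $[-1,1]^d$. Since $u^*$ and $\nu^*$ are within $\eta$ of $\bar u$ and $\bar\nu$, this and \eqref{eq:pair} give
\[
\|Z^{-1}(u^*-u^0)\|\le2d,\qquad \|Z^\top(\nu^*-\nu^0)\|\le\sqrt d\,(4C_1\delta+2\eta).
\]
Choose $\delta$ so that the last bound is at most $1/(4d)$. The invariant then survives the simultaneous update
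\[
c\leftarrow c+Mu^0,\qquad r\leftarrow r+TM^{-\top}\nu^0,\qquad M\leftarrow2dMZ,\qquad T\leftarrow T/2 .
\]
Each stage increases $\|M\|$ by at most a constant factor. The invariant gives $\|c\|\le1+\|M\|$ and $\|M^\top r\|\le2\|M\|+T$. So during $O(L)$ stages the $\hat F_j$ are $N^{O(1)}$-Lipschitz on the balls, and the $F_j'$ are cheap.

\emph{Output.} Site $j$ finds a point $(a,b)$ that minimizes $\hat F_j$ on $\B\times\B$ to accuracy $1$. By strong convexity,
\[
1\ge\hat F_j(a,b)-\hat F_j(u_{j-1}^*,u_j^*)\ge-4+\frac\mu{2T}\|c_j+M_jb-z_j^*\|^2 .
\]
Thus it knows $z_j^*$ to within $\sqrt{10T/\mu}$, and likewise $z^*_{j-1}$. After $O(L)$ stages this is at most $1/(4nN)$. Projecting onto $\B$ gives a $1/N$-optimal point. \qed

\subsection{Proof of Lemma~\ref{lem:tables}}\label{app:tables}
Let $I=(s,t]$ denote the block of sites $s+1,\dots,t$. A \emph{trajectory} $z=(z_s,\dots,z_t)$ has cost $F_I(z)=\sum_{j\in I}F_j(z_{j-1},z_j)$. Let $K_I(a,b)$ be the least cost with ends $a,b$. It is convex and $1$-Lipschitz in each argument. A trajectory is \emph{$\eta$-optimal} if $F_I(z)\le K_I(z_s,z_t)+\eta$. Define $G_I$, $K^*_I$ and dual trajectories in the same way from the dual program. On a path,
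\[
\gap_j(z,p)=F_j(z_{j-1},z_j)+G_j(p_{j-1},p_j)+\ip{p_{j-1}}{z_{j-1}}-\ip{p_j}{z_j}.
\]

We have
\begin{equation}\label{eq:conj}
K_I^*(p,p')=\max_{a,b\in\B}\big[\ip{p'}b-\ip pa-K_I(a,b)\big],
\end{equation}
and the same with $K_I$ and $K_I^*$ exchanged. Indeed, by the minimax theorem, minimizing over an interior price charges the distance between the two copies of that edge's variable. By the Lipschitz bound, nothing is gained by letting the copies differ.

Since $K_I\le\min K_I+4$ and $K_I^*\le2-\min K_I$, all $1$-optimal $z$ and $p$ satisfy
\begin{equation}\label{eq:ten}
\sum_{j\in I}\gap_j(z,p)\le10 .
\end{equation}

A \emph{certificate} for $I$ consists of $1$-optimal trajectories $A,A'$ and $1$-optimal dual trajectories $P,P'$ with
\[
\ip{A_e-A_e'}{P_e'-P_e}\ge\delta\qquad\text{for all }s\le e\le t .
\]
The next lemma, proved in Appendix~\ref{app:polish}, is where the induction hypothesis is used.

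\begin{lemma}\label{lem:polish}
Given a certificate for $I$, the sites of $I$ can compute an $\eta$-optimal primal or dual trajectory with prescribed ends in $L^{O(1)}$ rounds.
\end{lemma}

We process the blocks from short to long. A \emph{solved} block holds $\eta$-optimal primal and dual trajectories for all ends in $\mathcal G^2$, and its manager holds the tables of their costs. Single sites are solved directly. If both halves of $I$ are solved, concatenation through the best net point gives $O(\eta)$-optimal trajectories and a table $\tilde K_I=K_I+O(\eta)$. There are two cases.

\emph{Case 1:} some $a,a',b,b'\in\mathcal G$ satisfy
\[
\tilde K_I(a,b)+\tilde K_I(a',b')\le\tilde K_I(a,b')+\tilde K_I(a',b)-2\delta .
\]
Let $A$ run from $a$ to $b$, and $A'$ from $a'$ to $b'$. Let $P$ be the stored dual trajectory that maximizes $\ip{P_t}{b'}-\ip{P_s}a-G_I(P)$. By \eqref{eq:conj} this value is at least $K_I(a,b')-O(\eta)$. Choose $P'$ in the same way for $(a',b)$. Summing the gaps of $(A,P)$ on $(s,e]$ and of $(A',P)$ on $(e,t]$ gives
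\[
\ip{P_e}{A_e-A_e'}\le F_{(s,e]}(A)+F_{(e,t]}(A')-K_I(a,b')+O(\eta).
\]
Adding the symmetric inequality for $P'$ gives $\ip{P_e-P_e'}{A_e-A'_e}\le-2\delta+O(\eta)\le-\delta$. This is a certificate, and we solve $I$ by Lemma~\ref{lem:polish}.

\emph{Case 2:} there are no such points. We call $I$ \emph{opaque} and leave it, and all blocks containing it, unsolved. In this case
\begin{equation}\label{eq:opaque}
K_I(a,b)=K_I(a,0)+K_I(0,b)-K_I(0,0)+O(\delta).
\end{equation}

Every unsolved block receives the min-plus product of the tables of its halves. One sweep from long blocks to short ones then gives each edge the products $\tilde U^\pm_e$ of the tables on its two sides, minimized over the free end.

The table $\tilde U_e^-$ is thus the product of the tables of the maximal solved blocks in $(0,e]$, which tile that interval. Two tiles that are halves of one block form an opaque block $I$. Consider the last such pair. By \eqref{eq:opaque}, the exact and the computed function at its right end both equal $K_I(0,\cdot)$ plus a constant, up to $O(\delta)$, whatever came before. The remaining tiles (all tiles, if there is no such pair) are the maximal blocks of an interval, so there are $O(L)$ of them. Each adds an error $O(\eta)$. The total is $O(\delta)$. The argument for $\tilde U^+_e$ is the same. \qed

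\subsection{Proof of Lemma~\ref{lem:polish}}\label{app:polish}
A certificate for the program is also one for its dual, so we treat the primal case. The idea is that one coordinate of the optimal trajectory has bounded variation. It can be frozen on a few blocks, which leaves problems of dimension $d-1$.

\emph{A coordinate of bounded variation.} Put $m=(A+A')/2$, $\xi=(A-A')/2$, $\pi=P'-P$, and
\[
\ell_e(y)=\ip{\pi_e}{y-m_e}/\ip{\pi_e}{\xi_e}.
\]
For trajectories $z,z'$, each increment of $e\mapsto\ip{\pi_e}{z_e-z_e'}$ is an alternating sum of the four gaps between $z,z'$ and $P,P'$. If $z,z'$ are $1$-optimal, \eqref{eq:ten} bounds its total variation by $40$. Let $z^*$ be optimal for the prescribed ends. Since $\ip{\pi_e}{\xi_e}\ge\delta/2$, the sequence $u_e=\ell_e(z_e^*)$ has magnitude and total variation at most $V=400/\delta^2$.

\emph{Broken trajectories.} Let $h_j=\gap_j(\cdot,P)$, extended with Lipschitz constant $2$. For the prescribed ends, $\sum_jh_j$ and $F_I$ differ by a constant. The minimum $H^*$ of $\sum_jh_j$ is at most $10$. A \emph{broken trajectory} consists of points $y_e$ and scalar jumps $\tau_j$, and its cost is
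\[
\sum_jh_j(y_{j-1},\,y_j-\tau_j\xi_j).
\]
Given $\theta\in(0,1]$ and numbers $|\sigma_e|\le\theta$, define another broken trajectory by
\begin{equation}\label{eq:mix}
y_e'=\frac{y_e+\theta m_e-\sigma_e\xi_e}{1+\theta},\qquad \tau_j'=\frac{\tau_j+\sigma_{j-1}-\sigma_j}{1+\theta}.
\end{equation}
The new argument of $h_j$ is a convex combination of the old argument, $(A_{j-1},A_j)$ and $(A'_{j-1},A'_j)$. The weights are proportional to $1$, $(\theta-\sigma_{j-1})/2$ and $(\theta+\sigma_{j-1})/2$. By \eqref{eq:ten} and $h_j\ge0$, the cost rises by at most $20\theta$. Each end moves by at most $2\theta$. So \eqref{eq:mix}, followed by restoring the ends, costs at most $28\theta$.

\emph{The reduced problems.} Put $\rho=\eta/300$, $\Lambda=12/\rho$, $M=1+2V(L+1)/\rho$ and $\zeta=\eta/(100M)$. Take a $\zeta$-net of $\B$ that contains the prescribed ends. For each block $J\subseteq I$, each pair of ends in this net, and each multiple $\alpha$ of $\rho$ with $|\alpha|\le V+1$, we minimize
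\[
\Psi_J=\text{cost}+\Lambda\Big|\sum_{j\in J}\tau_j\Big|+\Lambda\Big(\sum_{j\in J}|\tau_j|-5\rho\Big)^+
\]
to accuracy $\zeta$. Here $|\tau_j|\le1$, and each interior $y_e$ lies in the hyperplane $\ell_e=\alpha$, within distance $1$ of the point of that hyperplane nearest the origin. This set contains the intersection of the hyperplane with $\B$.

For fixed $\beta\in\R$ and $\kappa\ge0$, minimizing $\text{cost}+\beta\sum\tau_j+\kappa\sum|\tau_j|$ is a path problem of dimension $d-1$, because each site eliminates its own $\tau_j$. The penalties are handled by the following observation.

Let $\Phi,S$ be convex with $S$ bounded, and suppose that $\Phi+\beta S$ can be minimized to accuracy $\zeta'$ for every $\beta\in[0,\Lambda']$. Then $\Phi+\Lambda'S^+$ can be minimized to accuracy $2\zeta'$ with logarithmically many calls. If the answer for $\beta=0$ has $S\le0$, or the answer for $\beta=\Lambda'$ has $S\ge0$, return it. Otherwise bisect on the sign of $S$ until two multipliers with opposite signs differ by at most $\zeta'/\sup|S|$. Mix their answers with the weights that average the two values of $S$ to zero. The mixture has $S\le0$, and its $\Phi$ is at most $\max_\beta\min(\Phi+\beta S)+2\zeta'\le\min(\Phi+\Lambda'S^+)+2\zeta'$.

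We apply this twice, writing $|S|=-S+2S^+$ for $S=\sum\tau_j$. Blocks of the same level run in parallel, so all reduced problems take $L^{O(1)}$ rounds.

\emph{Choosing the blocks.} Dynamic programming over the blocks finds the tiling of $I$, the net points between tiles and the values $\alpha$ that minimize the sum of the computed $\Psi_J$. We bound this sum by exhibiting one choice.

Call a block \emph{calm} if $u$ has variation at most $\rho$ over its interior edges. Single sites are calm, and each level has at most $V/\rho$ blocks that are not. So at most $M$ maximal calm blocks tile $I$. Put $\theta=2\rho$. On each tile there is an admissible $\alpha$ such that $\sigma_e=u_e-(1+\theta)\alpha$ satisfies $|\sigma_e|\le\theta$ at the interior edges. Put $\sigma_e=0$ at the ends of the tiles.

Apply \eqref{eq:mix} to $z^*$ with zero jumps. On each tile the result has $\ell_e(y'_e)=\alpha$ at interior edges, $\sum\tau'_j=0$ and $\sum|\tau_j'|\le5\rho$. Moving an end of a tile to the net costs at most $4\zeta$. Hence the computed solution satisfies
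\[
\sum_J\Psi_J\le H^*+56\rho+7M\zeta\le12 .
\]

\emph{Removing the jumps.} Costs are nonnegative, so the penalties total at most $12$. Therefore every partial sum $\sigma_e=\sum_{s<j\le e}\tau_j$ has $|\sigma_e|\le6\rho$. Apply \eqref{eq:mix} with these $\sigma_e$ and $\theta=6\rho$. All jumps vanish. After restoring the ends and projecting onto $\B$, we have a trajectory of cost at most $H^*+224\rho+7M\zeta\le H^*+\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $J$ be large, $t=\lceil J^{3/2}\rceil$ and $\Delta=t(8t+2)$. We defeat every deterministic algorithm that uses fewer than $2^J$ rounds and at most $2^J$ queries per site per round.

\emph{The tree.} A gadget of order $0$ is a leaf. A gadget of order $h$ is a complete binary tree with $\Delta$ levels of sites, called switches. A gadget of order $h-1$, its \emph{helper}, is attached to every switch. Further gadgets of order $h-1$, the \emph{workers}, are attached to the $2^\Delta$ edges at the bottom. The whole tree is a root site joined to a gadget of order $J$. Its size satisfies $2^{8t^2}\le n\le2^{O(J^4)}$, so $J=\Omega((\log n)^{1/4})$.

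\emph{Labels.} A label is either \emph{off} or a tuple $(\theta,\beta,b,o)$. Here $\theta$ is a key and $\beta$ a partial key, both integers in $[0,2^t)$. The entry $b$ is a pending bit and $o$ is an output bit. We identify off with $0\in\R^7$ and a tuple with
\[
(1,\theta,\theta^2,\beta,\beta^2,b,o)\in\R^7 .
\]

The levels of switches form $t$ groups of $8t+2$. A switch allows all four of its edges to be off. It also allows any input $(\theta,\beta,b,o)$ together with a helper label $(\theta,0,0,r)$, $r\in\{0,1\}$, and the following labels for its two children.
\begin{itemize}
\item \emph{Draw} (first level of a group): both receive $(\theta,\beta,r,o)$.
\item \emph{Route} (next $8t$ levels, of types $0,1,0,1,\dots$): if $b$ equals the type, child $r$ receives the input and the other child is off. Otherwise both receive the input.
\item \emph{Store} (last level): both receive $(\theta,2\beta+b,0,o)$. In the last group they receive $(2\beta+b,0,0,o)$ instead.
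\end{itemize}
Inputs in group $j=0,\dots,t-1$ are restricted to $\beta<2^j$, and inputs of draw switches to $b=0$.

\emph{Site functions.} The function of a switch is the distance to the convex hull of its allowed configurations. That of the root is the distance to the segment between the labels $(0,0,0,0)$ and $(0,0,0,1)$.

Let $\mathcal C$ be the convex hull of $0$ and the labels $(\theta,0,0,o)$. A \emph{blank} leaf has the function $\Lambda\dist(z,\mathcal C)$. A leaf \emph{marked} with $(\theta^*,o^*)$ has $\max\{\Lambda\dist(z,\mathcal C),\psi(z)\}$, where $\psi$ is the linear functional that equals $(o-o^*)^2-2(\theta-\theta^*)^2$ on tuples. The number $\Lambda=2^{O(t)}$ bounds the norms of all such $\psi$. Rescaling by factors $2^{O(t)}$ gives a tree program.

If the blank and the marked function differ at $z$, then $\psi>0$ at the projection of $z$ onto $\mathcal C$. Fix a representation of this projection as a mixture of labels. More than half of its weight on tuples must then have key $\theta^*$. So each query \emph{names} at most one key, and it cannot detect a mark with any other key.

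\emph{The planted solution.} Give the top gadget and every helper, at every order, an independent uniform output bit. A worker inherits the output of its parent gadget. The top gadget has key $0$, and a helper inherits the key of its parent gadget. The binary digits of a worker's key are the outputs of the helpers at the $t$ draw switches above it. Following the switch rules from the root gives a labeling, and we call an edge \emph{active} if its label is not off. Every leaf will be blank or marked with its own key and output. The planted labeling therefore has cost zero.

\emph{The adversary.} Assign the time slots $1,\dots,2^J$ to the top gadget. The helpers of a gadget get the first half of its slots and the workers get the second half. The random bit of a gadget is \emph{due} in its last slot. For a leaf with slot $j$, the output is due in slot $j$. If $j>1$, its key is that of the smallest worker containing it and consists of bits due in slot $j-1$.

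A leaf with slot $j$ answers as a blank leaf in the rounds before $j$. It is \emph{spoiled} if a query in those rounds names its key. A spoiled leaf stays blank and every other leaf is marked. All answers agree with this final instance. By induction, the answers up to round $j$ depend only on bits due by slot $j$. In particular the algorithm's result $z$ is independent of the top output bit.

\emph{Few leaves are spoiled.} An \emph{itinerary} specifies, for each order, either a level of switches or the word ``worker''. It defines a random descent from the root. The descent moves to a uniformly random active child until it reaches the specified level and enters the helper there, or until it enters a worker. Probabilities refer to the random bits and to these moves.

For every itinerary, the final leaf is spoiled with probability at most $s=4^J2^{-t}$. To see this, fix a leaf with slot $j>1$, and let $\mathcal H$ be the parent gadget of the smallest worker containing it. Condition on all bits except the outputs of the helpers attached to the switches of $\mathcal H$. This fixes the queries before round $j$, and the transition probabilities of the descent in all other gadgets. Whatever the draw bits of $\mathcal H$ are, each step through its switches goes toward the given leaf with probability $1/2$. So, given that the descent reaches the leaf, its key is uniform. At most $4^J$ keys were named.

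\emph{An accurate solution reveals the top bit.} For an active edge $e$, let $E_e^\theta,E^\beta_e,E_e^b,E_e^o$ be the values at $z_e$ of four linear functionals. On tuples, they equal the squared deviations of $\theta,\beta,b,o$ from the planted label. Consider an active switch with input $e$, helper edge $g$ and an active child $c$. The following inequalities hold for each allowed configuration.
\begin{enumerate}
\item $E^o_e\le E_c^o+E_g^o+E_e^b$. Indeed, if $e$ is on and $c$ is off, then $r$ or $b$ is wrong.
\item $E_g^\theta\le E_e^\theta$, and $E_c^\theta\le E_e^\theta$ except at the last store.
\item At a draw, $E_e^b=0$ and $E_c^b=E_g^o$. At a route, $E_c^b\le E_e^b$. If both children of a route are active, their values $E^b$ sum to at most $E_e^b$, since a wrong $b$ goes to one child only.
\item At draws and routes, $E^\beta_c\le E^\beta_e$. At a store, $E_c^\beta\le8E_e^\beta+2E_e^b$, with $E^\theta_c$ in place of $E_c^\beta$ in the last group. At the input of a gadget, $E^\beta=0$.
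\end{enumerate}
All four functionals are nonnegative on labels. At an active leaf of zero cost, $E^o\le2E^\theta+\mathbf 1[\text{spoiled}]$.

Suppose first that $z$ always has cost zero. By linearity it satisfies all these inequalities. Put $\kappa=(\Delta+1)^2$, so that $\kappa^J=2^{o(t)}$. We claim that at the input of the gadget of order $h$ reached by any itinerary,
\begin{equation}\label{eq:sound}
\E E^o\le\kappa^h\,(2\,\E E^\theta+s).
\end{equation}
The case $h=0$ is the leaf inequality. For the induction step, let $Y$ be the sum over the $\Delta$ levels of $\E E_g^o$ along the descent. By 2) and induction,
\[
Y\le\Delta\kappa^{h-1}(2\,\E E^\theta+s).
\]
By 3), $\E E^b\le Y$ at every level. In each group the descent passes $4t$ routes with two active children, so $\E E^b\le2^{-4t}Y$ at every store. By 4), the worker has $\E E^\theta\le8^t2^{-4t}Y=2^{-t}Y$. By induction its $\E E^o$ is at most $Y+\kappa^{h-1}s$, because $2\kappa^{h-1}\le2^t$. Summing 1) along the descent gives
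\[
\E E^o\le(\Delta+2)Y+\kappa^{h-1}s ,
\]
which implies \eqref{eq:sound}.

If $z$ is only $1/n$-optimal, each local inequality holds up to an error $2^{O(t)}/n$. The derivation multiplies these errors by at most $\kappa^J8^t\Delta^{O(1)}=2^{O(t)}$. At the root edge, $E^\theta=0$ up to the same error. Hence there
\[
\E E^o\le\kappa^J4^J2^{-t}+2^{O(t)}/n=o(1).
\]
On the other hand, the values of $E^o$ for the two possible top bits add up to the first coordinate of the root variable, which is $1+o(1)$. Since $z$ is independent of that bit, $\E E^o=1/2+o(1)$. This is a contradiction. \qed

\end{document}
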